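# A Bellman Equation for the Minimax Regret of Dynamic Treatment Regimes with Diffuse Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed Q-learning replaces the maximum in backward induction by a smooth function in order to simplify inference. We ask what should replace the maximum when the aim is to choose a good regime over many stages. We study finite-state Markov models with known transitions, in which the mean outcomes are estimated with independent normal errors of known variance. Suppose there are $T$ stages, at most $J$ treatments per state, standard errors at most $\bar\sigma$, and transition probabilities at most $\epsilon$. We show that the minimax regret solves a Bellman equation up to an error $C_JT\bar\sigma\epsilon^{1/3}$, and that a modified smoothed Q-learning algorithm attains it to the same accuracy. For binary treatments both are explicit. The algorithm removes the maximization bias and then shifts each decision toward the treatment with the larger future regret. We compare algorithms in two designs as the number of states and then $T$ grow. In one, Q-learning has 2.35 times the minimax regret. In the other, the minimax regret grows like $\sqrt{2\log T}$, while smoothed or thresholded Q-learning with any fixed positive bandwidth or threshold has worst-case regret at least linear in $T$. For binary treatments and bounded outcomes, the equation also gives the local asymptotic minimax regret at fully exceptional laws, to the same accuracy, when the transitions are unknown.

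**Keywords:** backward induction; exceptional law; maximization bias; minimax regret; smoothed Q-learning

## 1 Introduction

A dynamic treatment regime tells a clinician which treatment to give at each of several stages, in light of the patient's condition at the time. Q-learning estimates the best regime by backward induction. At each stage it fits the expected outcome of every treatment and passes the largest fitted value back to the preceding stage. That maximum is biased upward. It is also non-differentiable at exceptional laws, under which treatments tie with positive probability.

Several substitutes for the maximum have been proposed. Moodie and Richardson (2010) and Chakraborty et al. (2010) threshold the fitted treatment contrast $Z$. Fan et al. (2018) replace $Z_+$ by $ZK(Z/\alpha)$, where $K$ is a distribution function and $\alpha$ is a bandwidth. These methods were designed for estimation and inference, but they also change the recommended regime. Fan et al. (2018, Section 5.3) examine this in a two-stage simulation, where smoothed and ordinary Q-learning give almost the same expected outcome. They also remark that their algorithm extends to more stages and more treatments. Over many stages, then, what should be passed backward if the aim is the outcome of the regime?

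We judge an algorithm by its worst-case regret (Manski, 2004). For one stage and two treatments the minimax regret is known exactly, and in the normal model it is $0.170$ standard errors (Stoye, 2009; Hirano and Porter, 2009; Tetenov, 2012). For several stages, the literature gives rates (Murphy, 2005; Azar et al., 2013; Sakaguchi, 2021). Rates can be too coarse to separate algorithms: in one-stage problems, optimistic, greedy and pessimistic rules are all nearly minimax in rate (Xiao et al., 2021). The sharpest general bound we know is that of Maiti et al. (2026). It bounds the minimax regret of a linear Gaussian decision problem below by $0.207$ times a Gaussian width, and so determines it in our model within a factor of five.

This paper finds the constant for any number of stages and treatments, in a finite-state Gaussian model with known, diffuse transitions. The minimax regret from a state is approximately the value of a one-stage game in which each treatment carries the minimax regret of the states it leads to. A smoothed Q-learning algorithm attains this value. Its error, like that of the equation, is linear in the horizon. We are not aware of an earlier result of this kind for an arbitrary horizon. The Bellman equation of Rigter et al. (2021) concerns regret over a set of candidate models, with no sampling.

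We also show that the existing substitutes for the maximum can be costly. In a problem of deciding when to stop treatment, they have regret of order at least $T$, while Q-learning and the minimax rule have regret of order $\sqrt{\log T}$.

Two of our devices are borrowed. The smoothed Stein (1981) correction for the value of a fitted rule is used in one-stage problems by Gupta and Rusmevichientong (2021) and Chen et al. (2025). We use its representation by added noise (Oliveira et al., 2024), and its purpose is that of double Q-learning (van Hasselt, 2010). Our lower bound adjusts the mean outcomes by a potential, as in Ng et al. (1999).

Section 2 gives the model and the existing algorithms. Section 3 presents the Bellman equation and the new algorithm. Section 4 compares the algorithms, Section 5 treats trial data with unknown transitions, and Section 6 concludes. Proofs are in Appendix A.

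We write $\phi$ and $\Phi$ for the density and distribution function of a standard normal variable $N$, and $\|\cdot\|$ for the maximum norm. The constant $C$ depends only on $J$ and may change from line to line.

## 2 The Basic Set-up and Existing Algorithms

### 2.1 The Model

There are disjoint finite sets of states $\mathcal X_1,\dots,\mathcal X_T$, and each state offers at most $J$ treatments, where $J\ge2$. Treatment $a$ in state $x\in\mathcal X_t$ yields mean outcome $\mu(x,a)$ and moves the patient to $y\in\mathcal X_{t+1}$ with probability $P(y|x,a)$. These probabilities may sum to less than one. With the remaining probability the patient leaves and has no further outcomes. Put $Pf(x,a)=\sum_yP(y|x,a)f(y)$, with $Pf=0$ at stage $T$.

A regime $\pi$ gives treatment $a$ in state $x$ with probability $\pi(a|x)$. Its value and the optimal value satisfy
$$V^\pi(x)=\sum_a\pi(a|x)\{\mu(x,a)+PV^\pi(x,a)\},\qquad V^*(x)=\max_a\{\mu(x,a)+PV^*(x,a)\}.$$

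**Assumption A1.** (i) $P$ is known and $\mu$ is unrestricted. (ii) We observe $\hat\mu(x,\cdot)=\mu(x,\cdot)+\xi_x$. The vectors $\xi_x\sim N(0,\Sigma_x)$ are independent across states, and $\Sigma_x$ is known and diagonal with entries $0<\sigma^2(x,a)\le\bar\sigma^2$.

**Assumption A2.** For some $\epsilon\in(0,1]$, $\sum_yP(y|x,a)^2\le\epsilon$ for all $(x,a)$.

A1 describes a trial analyzed with one parameter per state and treatment; see Section 5. A2 holds if no transition probability exceeds $\epsilon$. We call the transitions diffuse when $\epsilon$ is small.

An algorithm maps the data, possibly with randomization, to a regime $\hat\pi$. For an initial distribution $\nu$ on $\mathcal X_1$, its regret and the minimax regret are
$$\mathrm{Reg}(\hat\pi,\mu)=\sum_x\nu(x)\{V^*(x)-\mathbb EV^{\hat\pi}(x)\},\qquad \mathcal R^*=\inf_{\hat\pi}\sup_\mu\mathrm{Reg}(\hat\pi,\mu).$$

### 2.2 Q-learning and Its Smoothed Versions

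Let the treatments be $0$ and $1$, and put $s(x)^2=\sigma^2(x,0)+\sigma^2(x,1)$. A function $\rho$ defines the following algorithm, run for $t=T,\dots,1$ and each $x\in\mathcal X_t$.

**Step 1.** Compute $\hat q(x,a)=\hat\mu(x,a)+P\hat V(x,a)$ and $Z=\hat q(x,1)-\hat q(x,0)$.

**Step 2.** Give treatment 1 if $Z>0$, and set $\hat V(x)=\hat q(x,0)+s(x)\rho(Z/s(x))$.

Q-learning takes $\rho(z)=z_+$. The substitutes mentioned above have the form $\rho(z)=zK(z)$ with $K$ nondecreasing and $0\le K\le1$. For smoothed Q-learning, $K$ is a distribution function with a symmetric density, and the bandwidth is absorbed into $K$. For hard thresholding, $K(z)=1\{z\ge z_0\}$ with $z_0>0$. For soft thresholding, $K(z)=(1-3/z^2)_+1\{z>0\}$.

## 3 The Bellman Equation and a Minimax Smoothed Algorithm

### 3.1 The Equation

For a state $x$ and a vector $b$ indexed by its treatments, define
$$\Gamma_x(b)=\inf_\delta\sup_\theta\Big\{\max_a(\theta_a+b_a)-\mathbb E\,\theta_{\delta(\theta+\xi_x)}\Big\}.\tag{3.1}$$
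The infimum is over randomized rules $\delta$ that choose a treatment from the observation $\theta+\xi_x$, and it is attained. One may think of $\theta_a$ as what the statistician will earn after choosing $a$. An oracle would earn $b_a$ more, because it makes no later mistakes. Define $R$ backward by
$$R(x)=\Gamma_x\big(PR(x,\cdot)\big),\tag{3.2}$$
and put $R_\nu=\sum_x\nu(x)R(x)$. The function $R$ depends only on the transitions and the standard errors.

### 3.2 The Algorithm

Fix $\alpha\in(0,1]$, and put $\gamma=\sqrt{1+\alpha^2}$ and $M=\bar\sigma/\alpha$. Let $\delta_x$ attain (3.1) at $b=PR(x,\cdot)$. Let $\bar\delta_x$ follow $\delta_x$, except that it switches to the largest observed coordinate whenever the chosen coordinate is more than $M$ below it. The minimax smoothed Q-learning (MSQ) algorithm computes $\hat q$ as in Step 1 and replaces Step 2 by the following.

**Step 2\*.** Let $\xi'$ be an independent copy of $\xi_x$, and let $\hat a=\bar\delta_x\big((\hat q(x,\cdot)+\alpha\xi')/\gamma\big)$. Set
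$$\hat\pi(a|x)=\mathbb E'\,1\{\hat a=a\},\qquad \hat V(x)=\mathbb E'\big[\hat q(x,\hat a)-\xi'_{\hat a}/\alpha\big].\tag{3.3}$$
Here $\mathbb E'$ averages over $\xi'$ and the randomization of $\bar\delta_x$, with the data held fixed.

**Theorem 1.** *Suppose that Assumptions A1 and A2 hold.*

*(i) For every $\alpha\in(0,1]$, the MSQ algorithm satisfies*
$$\sup_\mu\mathrm{Reg}(\hat\pi,\mu)\le R_\nu+CT\bar\sigma\Big(\alpha^2+\frac{\sqrt\epsilon}{\alpha}\Big).$$

*(ii) The minimax regret satisfies*
$$|\mathcal R^*-R_\nu|\le CT\bar\sigma\,\epsilon^{1/3}.$$
*In particular, MSQ with $\alpha=\epsilon^{1/6}$ is minimax up to $CT\bar\sigma\epsilon^{1/3}$.*

**Remark 1.** The algorithm does not depend on $\nu$, and its rule from stage $t$ onward is the MSQ rule for the shorter problem. One regime is therefore nearly minimax from every state and every stage at once.

**Remark 2.** Diffuseness cannot be dropped. Let the transitions form a deterministic binary tree, with standard errors equal to $\bar\sigma$ at the last stage and negligible earlier. Then $R_\nu$ is of order $\bar\sigma$. But the problem includes choosing the best of $2^T$ normal means, so $\mathcal R^*$ is at least of order $\bar\sigma\sqrt T$ by the bound of Maiti et al. (2026).

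### 3.3 Binary Treatments

Define
$$\ell(c)=\max_{u>0}u\,\Phi(c-u),\qquad r=\ell(0)\approx0.170.$$

**Theorem 2.** *Suppose that Assumption A1 holds and that state $x$ has treatments $0$ and $1$. Write $s=s(x)$ and $b_a=PR(x,a)$. There is a unique $c$ with $b_1+s\ell(c)=b_0+s\ell(-c)$, and*
$$R(x)=b_1+s\ell(c)=b_0+s\ell(-c).\tag{3.4}$$
*One may take $\delta_x$ to choose treatment 1 when the observed contrast exceeds $cs$. Let $\tau$ be $cs$ truncated to $[-M,M]$, and let $U=(Z-\gamma\tau)/(\alpha s)$. Then Step 2\* becomes*
$$\hat\pi(1|x)=\Phi(U),\qquad \hat V(x)=\hat q(x,0)+Z\,\Phi(U)-\frac s\alpha\,\phi(U).\tag{3.5}$$

Equation (3.5) is the pseudo-outcome of Fan et al. (2018), with normal kernel and bandwidth $\alpha s$, changed in two ways. The last term removes the bias that comes from using the same estimates at $x$ to choose a treatment and to evaluate it. The shift $\gamma\tau$ is negative when $b_1>b_0$, so it favors the treatment after which more may be lost.

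If no patient leaves early and $s(x)=s_t$ throughout each stage $t$, then there is no shift and $R_\nu=r\sum_ts_t$.

## 4 Comparison with Existing Algorithms

We consider two designs with binary treatments and a single initial state. In both, $\sigma^2(x,a)=1/2$, so that $s=1$, and $\epsilon=1/m$. MSQ is run with $\alpha=m^{-1/6}$.

**Stopping design.** Each later stage has $m$ states. Treatment 0 ends the process, and treatment 1 leads to a uniformly chosen state at the next stage.

**Parallel design.** Each later stage has two groups of $m$ states. The first treatment determines the group. At every stage the patient moves to a uniformly chosen state of that group.

In the next theorem $m\to\infty$ first and then $T\to\infty$. Each statement holds for both the lower and the upper limit in $m$. The function $\rho$ is fixed.

**Theorem 3.** *(i) In the stopping design, the minimax regret and the worst-case regrets of MSQ and of Q-learning are all $(1+o(1))\sqrt{2\log T}$. The algorithm of Section 2.2 has worst-case regret at least $(\beta+o(1))T$, for some $\beta>0$ depending only on $\rho$, in each of these cases:*

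*(a) $\rho(z)=zK(z)$, where $K:\mathbb R\to[0,1]$ is measurable and $K<1$ on a subset of $(0,\infty)$ of positive measure;*

*(b) $\rho(z)=z\Phi(z/\alpha)-\phi(z/\alpha)/\alpha$ for a fixed $\alpha>0$.*

*(ii) In the parallel design, the minimax regret and the worst-case regret of MSQ tend to $rT$ as $m\to\infty$. The worst-case regret of Q-learning is $(\phi(0)+o(1))T$. For $\rho(z)=zK(z)$ with $K:\mathbb R\to[0,1]$ nondecreasing, it is at least $(0.216+o(1))T$.*

Case (a) covers smoothed Q-learning with any fixed bandwidth and both thresholding methods. Case (b) is the pseudo-outcome (3.5) without the shift, so removing the bias is not enough. In the parallel design Q-learning loses the factor $\phi(0)/r\approx2.35$.

**Remark 3.** Every $\rho$ in (a) or (b) underestimates the gain from continuing at some value of the contrast. That error can be repeated at each stage, until the algorithm stops a long course of treatment that would have been beneficial. The bias of Q-learning has the opposite sign and grows with the number of remaining decisions. In the stopping design it plays the part of the shift in (3.5).

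## 5 Data from a Sequentially Randomized Trial

We now drop normality and knowledge of the transitions, at the price of a local statement. The horizon and the state sets are fixed, and we observe $n$ independent patients.

**Assumption A3.** (i) The initial distribution is $\nu$, and binary treatments are assigned by independent fair coin flips. Outcomes $Y_t$ are bounded. Given the past, the law of $(Y_t,X_{t+1})$ depends only on $(X_t,A_t)$.

(ii) The reference law $F_0$ is fully exceptional: both treatments are optimal in every state. Each pair $(x,a)$ is visited with probability $p(x,a)>0$.

(iii) Let $V_0$ be the optimal value under $F_0$, set to zero after the patient leaves or finishes. Then $e=Y_t+V_0(X_{t+1})-V_0(X_t)$ has conditional variance $v(x,a)>0$ under $F_0$.

Compute $R_\nu$ and $\epsilon$ from the transitions of $F_0$, with $\sigma^2(x,a)=v(x,a)/p(x,a)$ and $\bar\sigma=\max\sigma(x,a)$. Let $\mathcal N_n(B)$ be the set of laws satisfying A3(i) whose conditional distributions of $(Y_t,X_{t+1})$ have densities in $[1-B/\sqrt n,\,1+B/\sqrt n]$ with respect to those of $F_0$.

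The feasible MSQ algorithm applies (3.4) and (3.5) to the cell means and the empirical transitions. It estimates the squared standard error in a cell by the sample variance of $Y_t+\hat V^Q(X_{t+1})$ divided by the cell count, where $\hat V^Q$ is the Q-learning value. If a cell is empty or has zero sample variance, it returns any regime.

**Theorem 4.** *Suppose that Assumption A3 holds. Then*
$$\lim_{B\to\infty}\liminf_{n\to\infty}\,\inf_{\hat\pi}\sup_{F\in\mathcal N_n(B)}\sqrt n\,\mathrm{Reg}(\hat\pi,F)\ge R_\nu-CT\bar\sigma\epsilon^{1/3}.$$
*For every $B$, feasible MSQ with $\alpha=\epsilon^{1/6}$ satisfies*
$$\limsup_{n\to\infty}\sup_{F\in\mathcal N_n(B)}\sqrt n\,\mathrm{Reg}(\hat\pi,F)\le R_\nu+CT\bar\sigma\epsilon^{1/3}.$$

## 6 Concluding Remarks

In the finite-state Gaussian model with diffuse transitions, minimax regret can be computed by backward induction, and a corrected and shifted form of smoothed Q-learning attains it. Smoothing alone can make the regime worse than that of Q-learning by an unbounded factor. This does not bear on the use of smoothing for inference.

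Our results have limits. Theorem 1 is informative when $T\bar\sigma\epsilon^{1/3}$ is small relative to $R_\nu$, and we do not claim that the exponent $1/3$ is sharp. We give no closed form for $\Gamma_x$ with more than two treatments. Linear Q-functions whose coefficients are shared across states are not covered, and Theorem 4 is local.

## A Proof of the Main Results

We use two standard facts.

*Minimax theorem.* Consider a decision problem with finitely many actions, a dominated family of distributions, and finite losses that are bounded below. Some randomized rule attains the minimax risk, and that risk is the supremum of the Bayes risks over finitely supported priors. This follows from K. Fan (1953), since the rules form a convex weak-\* compact set on which each risk is affine and continuous.

*Sub-Gaussian variables.* Let $\|\zeta\|_{\psi_2}=\inf\{\kappa>0:\mathbb Ee^{\zeta^2/\kappa^2}\le2\}$. This is a norm, and conditional expectation does not increase it. If $\|\zeta\|_{\psi_2}\le\kappa$, then $\mathbb Ee^{\lambda(\zeta-\mathbb E\zeta)}\le e^{C\lambda^2\kappa^2}$ for all $\lambda$ (Vershynin, 2018, Sections 2.5–2.6). The variable $\|\xi_x\|$ has $\psi_2$-norm at most $C\bar\sigma$.

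The following lemma shows that one-step errors add across stages and are not amplified.

**Lemma 1.** *Suppose that Assumption A2 holds. Let $\mathcal F_{T+1}\subset\dots\subset\mathcal F_1$ be σ-fields and let $d\ge0$. For $x\in\mathcal X_t$, let $\Delta(x)$ and $\eta(x)$ be integrable and $\mathcal F_t$-measurable, with*
$$\Delta(x)\le d+\eta(x)+\max_aP\Delta(x,a).$$
*Given $\mathcal F_{t+1}$, let the $\eta(x)$, $x\in\mathcal X_t$, be independent with mean zero and $\mathbb E[e^{\lambda\eta(x)}|\mathcal F_{t+1}]\le e^{\lambda^2\kappa^2/2}$ for all $\lambda>0$. Then, for $x\in\mathcal X_1$,*
$$\mathbb E\Delta(x)\le Td+T\kappa\sqrt{2\epsilon\log J}.$$

**Proof.** Fix $\lambda>0$. Put $D(y)=\max_aP\Delta(y,a)$ and
$$L_t=1\vee\max_{x\in\mathcal X_t,\,a}\mathbb Ee^{\lambda P\Delta(x,a)}.$$
Then $L_T=1$. For $y\in\mathcal X_t$, the variable $D(y)$ is $\mathcal F_{t+1}$-measurable and $\mathbb Ee^{\lambda D(y)}\le JL_t$.

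Take $x\in\mathcal X_{t-1}$ and write $p_y=P(y|x,a)$. We have $P\Delta(x,a)\le d+\sum_yp_y\eta(y)+\sum_yp_yD(y)$. Conditioning on $\mathcal F_{t+1}$ and using A2 gives
$$\mathbb Ee^{\lambda P\Delta(x,a)}\le e^{\lambda d+\lambda^2\kappa^2\epsilon/2}\,\mathbb Ee^{\lambda\sum_yp_yD(y)}\le e^{\lambda d+\lambda^2\kappa^2\epsilon/2}JL_t.$$
The last step is Jensen's inequality, with the missing mass $1-\sum_yp_y$ placed at zero. By induction, for $x\in\mathcal X_1$,
$$\mathbb E\Delta(x)\le d+\lambda^{-1}\log(JL_1)\le T\big(d+\lambda^{-1}\log J+\lambda\kappa^2\epsilon/2\big).$$
Minimizing over $\lambda$ completes the proof. ∎

**Proof of Theorem 1.** Taking $\theta=0$ in (3.1) gives $\Gamma_x(b)\ge\max_ab_a$. The rule that chooses the largest observed coordinate gives $\Gamma_x(b)\le\max_ab_a+\mathbb E\max_a\xi_{x,a}$. Hence
$$0\le R\le CT\bar\sigma.\tag{A.1}$$
Throughout, $b$ stands for $PR(x,\cdot)$.

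**Step 1. The truncated rule.** When $\bar\delta_x$ switches treatment, the true coordinate rises by at least $M-2\|\xi_x\|$. The switch therefore costs at most
$$\mathbb E(2\|\xi_x\|-M)_+\le8\,\mathbb E\|\xi_x\|^3/M^2\le C\bar\sigma\alpha^2.$$
So, for every $\theta$,
$$\max_a(\theta_a+b_a)-\mathbb E\,\theta_{\bar\delta_x(\theta+\xi_x)}\le R(x)+C\bar\sigma\alpha^2.\tag{A.2}$$
By construction we also have, for every realization,
$$\max_a\theta_a-\theta_{\bar\delta_x(\theta+\xi_x)}\le M+2\|\xi_x\|.\tag{A.3}$$

**Step 2. One step of MSQ.** Let $\mathcal F_t$ be generated by the errors at stages $t,\dots,T$. Fix $x\in\mathcal X_t$ and condition on $\mathcal F_{t+1}$. Then $q_a=\mu(x,a)+P\hat V(x,a)$ is fixed and $\hat q(x,\cdot)=q+\xi_x$. Put $q^{\hat\pi}=\sum_a\hat\pi(a|x)q_a$.

The normal vectors $\xi_x+\alpha\xi'$ and $\xi_x-\xi'/\alpha$ are uncorrelated, hence independent. The choice $\hat a$ depends only on the first and on independent randomization. By (3.3),
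$$\mathbb E[\hat V(x)|\mathcal F_{t+1}]=\mathbb E[q_{\hat a}|\mathcal F_{t+1}]=\mathbb E[q^{\hat\pi}|\mathcal F_{t+1}].\tag{A.4}$$
The argument of $\bar\delta_x$ in Step 2\* is distributed as $N(q/\gamma,\Sigma_x)$. Apply (A.2) with $\theta=q/\gamma$ and multiply by $\gamma$. This gives
$$\max_a(q_a+\gamma b_a)\le\mathbb E[\hat V(x)|\mathcal F_{t+1}]+\gamma R(x)+C\bar\sigma\alpha^2.\tag{A.5}$$
From (3.3) and (A.3), respectively,
$$|\hat V(x)-q^{\hat\pi}|\le\|\xi_x\|+C\bar\sigma/\alpha,\qquad 0\le\max_aq_a-q^{\hat\pi}\le2\|\xi_x\|+C\bar\sigma/\alpha.$$
Thus the two variables
$$\eta_1(x)=\mathbb E[\hat V(x)|\mathcal F_{t+1}]-\hat V(x),\qquad\eta_2(x)=\hat V(x)-q^{\hat\pi}$$
satisfy the conditions of Lemma 1 with $\kappa=C\bar\sigma/\alpha$. Indeed, $\eta_1(x)$ is the centered version of $\max_aq_a-\hat V(x)$, and $\eta_2(x)$ has conditional mean zero by (A.4). Given $\mathcal F_{t+1}$, both are functions of $\xi_x$ alone, which gives independence across the states of a stage.

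**Step 3. The upper bound.** Put $\Delta_1=V^*-\hat V-\gamma R$ and $\Delta_2=\hat V-V^{\hat\pi}$. Since
$$V^*(x)=\max_a\{q_a+\gamma b_a+P\Delta_1(x,a)\},$$
inequality (A.5) gives
$$\Delta_1(x)\le C\bar\sigma\alpha^2+\eta_1(x)+\max_aP\Delta_1(x,a).$$
Since $V^{\hat\pi}(x)=\sum_a\hat\pi(a|x)\{q_a-P\Delta_2(x,a)\}$, we also have
$$\Delta_2(x)\le\eta_2(x)+\max_aP\Delta_2(x,a).$$
Now $V^*-V^{\hat\pi}=\gamma R+\Delta_1+\Delta_2$. Apply Lemma 1 twice, and use (A.1) and $\gamma-1\le\alpha^2/2$. This proves (i).

**Step 4. A prior for the lower bound.** Fix $\alpha\in(0,1]$ and $\iota>0$. By the minimax theorem, each state has a finitely supported prior $G_x$ whose Bayes risk in (3.1) is at least $R(x)-\iota$. Independently across states, draw $\theta_x$ so that $\gamma\theta_x\sim G_x$, and draw an auxiliary signal
$$S_x=\theta_x+\xi'_x/\alpha,$$
where $\xi'_x$ is an independent copy of $\xi_x$. Define
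$$\bar\theta_x=\mathbb E[\theta_x\,|\,S_x,\ \theta_x+\xi_x],\qquad w(x)=\mathbb E\big[\max_a\bar\theta_{x,a}\,\big|\,S_x\big],$$
and set
$$\mu(x,a)=\theta_{x,a}-Pw(x,a).$$
Reveal all the signals $S_x$ to the statistician, which can only lower the Bayes risk. Then $w$ is known, and observing $\hat\mu(x,\cdot)$ is the same as observing $\theta_x+\xi_x$. The posterior mean of $\mu(x,a)$ is therefore $\bar\theta_{x,a}-Pw(x,a)$.

The pair $(S_x,\theta_x+\xi_x)$ is equivalent, by sufficiency, to one observation of $\gamma\theta_x$ with error $N(0,\Sigma_x)$. By the choice of $G_x$,
$$\mathbb E\max_a(\theta_{x,a}+b_a/\gamma)-\mathbb Ew(x)\ge(R(x)-\iota)/\gamma.\tag{A.6}$$

**Step 5. The value of the oracle.** Put $f(x)=\mathbb E[V^*(x)-w(x)]$. We have
$$V^*(x)=\max_a\{\theta_{x,a}+P(V^*-w)(x,a)\},$$
and $P(V^*-w)(x,\cdot)$ is independent of $\theta_x$. Jensen's inequality gives
$$f(x)\ge\mathbb E\max_a\{\theta_{x,a}+Pf(x,a)\}-\mathbb Ew(x).$$
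Backward induction with (A.6) yields $f(x)\ge R(x)/\gamma-T\iota$ on $\mathcal X_1$.

**Step 6. The value of the statistician.** Let $\bar V$ be the optimal value when $\mu$ is replaced by its posterior mean. The value of a fixed regime is linear in $\mu$, so every algorithm satisfies $\mathbb EV^{\hat\pi}(x)\le\mathbb E\bar V(x)$, with expectations now including the prior. For $\Delta=\bar V-w$,
$$\Delta(x)=\max_a\{\bar\theta_{x,a}+P\Delta(x,a)\}-w(x)\le\eta(x)+\max_aP\Delta(x,a),$$
where $\eta(x)=\max_a\bar\theta_{x,a}-w(x)$. These variables are independent across all states and have mean zero.

Both $\max_a\bar\theta_{x,a}$ and $w(x)$ differ from $\max_aS_{x,a}$ by at most a conditional expectation of $\|\xi'_x\|/\alpha$. Hence $\|\eta(x)\|_{\psi_2}\le C\bar\sigma/\alpha$. Apply Lemma 1 with $\mathcal F_t$ generated by all the draws at stages $t,\dots,T$. It gives $\mathbb E\Delta(x)\le CT\bar\sigma\sqrt\epsilon/\alpha$.

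Combining Steps 5 and 6 and letting $\iota\to0$,
$$\mathcal R^*\ge R_\nu/\gamma-CT\bar\sigma\sqrt\epsilon/\alpha.$$
Take $\alpha=\epsilon^{1/6}$ here and in (i). With (A.1), this proves (ii). ∎

**Proof of Theorem 2.** The function $\ell$ is positive, continuous and strictly increasing. For $c\ge0$,
$$(c-\sqrt c)\,\Phi(\sqrt c)\le\ell(c)\le c+r,\qquad\Phi(-c-1)\le\ell(-c)\le re^{-c^2/2}.\tag{A.7}$$
The lower bounds come from $u=c-\sqrt c$ and $u=1$. The upper bounds use $u\le c+(u-c)_+$ and $\Phi(-c-u)\le e^{-c^2/2}\Phi(-u)$. Thus $\ell(c)-\ell(-c)$ is an increasing homeomorphism of $\mathbb R$. So $c$ exists, is unique, and is continuous in $(b,s)$.

Write $\theta_1-\theta_0=su$. The rule with threshold $cs$ has risk
$$\max\{b_1+su\,\Phi(c-u),\ b_0-su\,\Phi(u-c)\}$$
in (3.1). Its supremum over $u$ is the common value in (3.4).

For the converse, let $u_+$ and $u_-$ attain $\ell(c)$ and $\ell(-c)$. Restrict $\theta$ to the line $\theta=u\,(-\sigma^2(x,0),\sigma^2(x,1))/s$, on which the observed contrast is sufficient. Put mass $p$ on $u=u_+$ and mass $1-p$ on $u=-u_-$, where
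$$p\,u_+\phi(c-u_+)=(1-p)\,u_-\phi(c+u_-).$$
The posterior mean of $u$ is positive exactly when the observed contrast exceeds $cs$, so the threshold rule is Bayes. Its risk at each of the two points is at least the value in (3.4). This proves (3.4).

Finally, $\bar\delta_x$ has threshold $\tau$. So $\hat a=1$ when $N'>-U$, where $N'=(\xi'_1-\xi'_0)/s$ is standard normal. Then (3.5) follows from $\mathbb E'\xi'_{\hat a}=s\,\mathbb E'[N'1\{N'>-U\}]=s\phi(U)$. ∎

**Proof of Theorem 3.** By Theorem 1, the minimax regret and the worst-case regret of MSQ both tend to $R_\nu$ as $m\to\infty$. Write $\bar\rho(\theta)=\mathbb E\rho(\theta+N)$.

**Step 1. An upper bound for Q-learning.** Use a subscript to show which mean outcomes are in force. Q-learning maximizes $V^\pi_{\hat\mu}$, so
$$V^{\hat\pi}_\mu=V^*_{\hat\mu}-V^{\hat\pi}_\xi\ge V^*_{\hat\mu}-V^*_\xi.$$
Jensen's inequality gives $\mathbb EV^*_{\hat\mu}\ge V^*_\mu$. The regret is thus at most $\mathbb EV^*_\xi$.

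Define $W(x)=\mathbb E\max_a\{\xi_{x,a}+PW(x,a)\}$. Apply Lemma 1 with $\Delta=V^*_\xi-W$ and $\eta(x)=\max_a\{\xi_{x,a}+PW(x,a)\}-W(x)$. It bounds the regret by $W+CT/\sqrt m$ at the initial state. In the parallel design, $W=T\phi(0)$ there.

**Step 2. Growth in the stopping design.** Let $R_k$ and $W_k$ be the values of $R$ and $W$ with $k$ stages left. By (3.4), for some $c_k\ge0$,
$$R_{k+1}=R_k+\ell(-c_k)=\ell(c_k),\qquad W_{k+1}=W_k+\mathbb E(N-W_k)_+.$$
Both sequences increase to infinity, since otherwise their increments would stay bounded away from zero. By (A.7) and the normal tail bound, each satisfies $\log(z_{k+1}-z_k)\sim-z_k^2/2$.

For such a sequence, the mean value theorem shows that the increments of $\exp(\lambda z_k^2/2)$ tend to infinity if $\lambda>1$ and to zero if $0<\lambda<1$. Hence $z_k\sim\sqrt{2\log k}$. The worst-case regret of Q-learning lies between $R_T$ and $W_T$ in the limit, which proves the first claim of (i).

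**Step 3. Linear regret in the stopping design.** We first find $\theta$ with $\beta:=\theta-\bar\rho(\theta)>0$. In case (a),
$$\theta-\bar\rho(\theta)=\phi(\theta)\int z\{1-K(z)\}e^{\theta z-z^2/2}\,dz.$$
As $\theta\to\infty$, the integral over $z>0$ diverges and the integral over $z<0$ stays bounded. In case (b), Stein's identity gives $\bar\rho(\theta)=\theta\Phi(\theta/\sqrt{1+\alpha^2})$, so any $\theta>0$ will do.

Let $T\ge2$ and $u>0$. Set $\mu(\cdot,0)=0$. Set $\mu(\cdot,1)$ equal to $\theta$ at stage $T$, to $\beta$ at stages $2,\dots,T-1$, and to $u-\theta-(T-2)\beta$ at stage 1. Always continuing then earns $u$.

At each stage $t\ge2$, the average of $\hat V$ over the $m$ states tends in probability to $\bar\rho(\theta)$. This follows by backward induction. Given the later stages, the contrasts at stage $t$ have a common mean $\theta_m\to\theta$ in probability. The average then has conditional mean $\bar\rho(\theta_m)$ and conditional variance $O((1+\theta_m^2)/m)$, and $\bar\rho$ is continuous.

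The initial contrast therefore tends in distribution to $N(u-(T-1)\beta,1)$. Stopping at once earns zero, so the limiting regret is at least $u\,\Phi((T-1)\beta-u)$. Maximizing over $u$ gives $\ell((T-1)\beta)$, which is $(\beta+o(1))T$ by (A.7).

**Step 4. The parallel design.** Here $b_0=b_1$ at every state, so $R_\nu=rT$.

Let all means be zero in group 0. In group 1 set $\mu(\cdot,0)=0$ and $\mu(\cdot,1)=\theta$. At the initial state set $\mu(\cdot,0)=0$ and $\mu(\cdot,1)=u-(T-1)\theta_+$, with $u>0$. The optimal value is $u$, and choosing group 0 earns zero. By the law of large numbers, the initial contrast tends in distribution to $N(u-(T-1)D(\theta),1)$, where
$$D(\theta)=\theta_+-\bar\rho(\theta)+\bar\rho(0).$$
The limiting worst-case regret is thus at least $\ell((T-1)D(\theta))$ for every $\theta$. For Q-learning, $D(\theta)\to\phi(0)$ as $\theta\to-\infty$, which matches Step 1.

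For nondecreasing $K$, average over $\theta\sim N(0,3)$. Let $\phi_2$ be the $N(0,4)$ density. Since $0\le K(z)-K(-z)\le1$ for $z>0$,
$$\mathbb E\bar\rho(\theta)-\bar\rho(0)=\int_0^\infty z\{K(z)-K(-z)\}(\phi_2-\phi)\,dz\le\int_0^\infty z(\phi_2-\phi)_+\,dz=3\cdot2^{-4/3}\phi(0).$$
The last equality uses that the densities cross where $e^{3z^2/8}=2$. Hence some $\theta$ has
$$D(\theta)\ge(\sqrt3-3\cdot2^{-4/3})\,\phi(0)>0.216.\qquad∎$$

**Proof of Theorem 4.** By A3(ii), $e$ has conditional mean zero under $F_0$. For $F\in\mathcal N_n(B)$, put $h(x,a)=\sqrt n\,\mathbb E_F[e|x,a]$, which is bounded uniformly in $n$ and $F$.

By telescoping, $\sqrt n(V^\pi_F-V_0)$ is the value of $\pi$ under mean outcomes $h$ and the transitions of $F$. Those transitions tend to $P$. So $\sqrt n$ times the regret of any fixed regime differs by $o(1)$, uniformly, from its regret in the model of Section 2 with $\mu=h$. Let $\hat h(x,a)$ be $\sqrt n$ times the cell mean of $e$.

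*Upper bound.* Adding $\hat PV_0-V_0$ to the cell means subtracts $V_0(x)$ from $\hat q(x,\cdot)$ and $\hat V(x)$, and leaves $\hat\pi$ unchanged. Multiplying all means and standard errors by $\sqrt n$ also leaves $\hat\pi$ unchanged. By Theorem 2, outside an event of vanishing probability, $\hat\pi$ is therefore a fixed continuous function of $(\hat h,\hat P,\sqrt n\hat\sigma)$.

Take any $F_n\in\mathcal N_n(B)$, and pass to a subsequence along which $h$ converges. The centered cell sums of $e$ are uncorrelated by the Markov property. The Lindeberg theorem shows that $\hat h$ is asymptotically normal, with mean the limit of $h$ and independent coordinates of variance $v/p$. Also $\hat P\to P$ and $\sqrt n\hat\sigma\to\sigma$ in probability. The regret is a bounded continuous function of the regime, so Theorem 1(i) gives the claim.

*Lower bound.* Given $h$, tilt the conditional laws of $F_0$ by $1+h(x,a)e/\{\sqrt n\,v(x,a)\}$. The resulting law has local means $h$, and lies in $\mathcal N_n(B)$ for large $B$ and $n$. Under $F_0$ its log likelihood ratio is
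$$\sum_{x,a}\frac{h(x,a)\hat h(x,a)-h(x,a)^2/2}{\sigma^2(x,a)}+o_P(1).$$
Fix a finitely supported prior on $h$. Its Bayes risk is the $F_0$-expectation of the minimum, over the finitely many deterministic regimes, of the regret weighted by the prior and the likelihood ratios. This minimum is a nonnegative continuous function of the likelihood ratios and the regrets. By the portmanteau theorem, the lower limit of the scaled Bayes risk is at least the Bayes risk in the Gaussian model. The supremum of the latter over such priors is $\mathcal R^*$, by the minimax theorem. Theorem 1(ii) completes the proof. ∎

## References

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 325–349.

Chakraborty, B., Murphy, S., and Strecher, V. (2010). Inference for non-regular parameters in optimal dynamic treatment regimes. *Statistical Methods in Medical Research* 19, 317–343.

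Chen, J., Lei, L., Sudijono, T., Sun, L., and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.

Fan, Y., He, M., Su, L., and Zhou, X.-H. (2018). A smoothed Q-learning algorithm for estimating optimal dynamic treatment regimes. Manuscript of July 5, 2018.

Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Science* 67, 220–241.

Hirano, K. and Porter, J. R. (2009). Asymptotics for statistical treatment rules. *Econometrica* 77, 1683–1701.

Maiti, A., Xu, Y., and Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72, 1221–1246.

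Moodie, E. E. M. and Richardson, T. S. (2010). Estimating optimal dynamic regimes: correcting bias under the null. *Scandinavian Journal of Statistics* 37, 126–146.

Murphy, S. A. (2005). A generalization error for Q-learning. *Journal of Machine Learning Research* 6, 1073–1097.

Ng, A. Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *International Conference on Machine Learning*.

Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electronic Journal of Statistics* 18.

Rigter, M., Lacerda, B., and Hawes, N. (2021). Minimax regret optimisation for robust planning in uncertain Markov decision processes. *AAAI Conference on Artificial Intelligence*.

Sakaguchi, S. (2021). Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031.

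Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics* 151, 70–81.

Tetenov, A. (2012). Statistical treatment choice based on asymmetric minimax regret criteria. *Journal of Econometrics* 166, 157–165.

van Hasselt, H. (2010). Double Q-learning. *Advances in Neural Information Processing Systems* 23.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xiao, C., Wu, Y., Mei, J., Dai, B., Lattimore, T., Li, L., Szepesvári, C., and Schuurmans, D. (2021). On the optimality of batch policy optimization algorithms. *International Conference on Machine Learning*.
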